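# The cost of first-come first-serve in assemble-to-order systems with many components per product

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Assemble-To-Order (ATO) systems with Poisson demand and deterministic lead times as the number $m$ of components per product grows. Newsvendor (NV) fractiles may stay fixed, and the benchmark is the optimum over all replenishment and allocation policies.

For general bills of materials, we give conditions under which ignoring simultaneous stock-outs (ISS), combined with first-come first-serve (FCFS) allocation, is asymptotically optimal. Roughly, the components of a product must have comparable holding costs, lead time demands must be weakly correlated with means at most $\exp(m^{o(1)})$, and penalties must be high enough to justify holding stock.

For a symmetric repair shop with NV fractile $f$ we find exact limits. Suppose there are $\exp(m^{o(1)})$ part types, demand correlation tends to $\rho<1$, and mean lead time demand is $\exp(m^{\alpha+o(1)})\gg\log m$, with $0\le\alpha<1$. Then ISS asymptotically costs $(1-\rho)^{-1/2}$ times as much as the best FCFS base-stock policy. That policy is asymptotically optimal if and only if $\alpha=0$ or $\rho+f\ge1$. The standard stochastic programming (SP) lower bound can be a vanishing fraction of the optimal cost, so our proofs use a new bound that charges for old back-orders.

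**Keywords:** Assemble-to-order systems, First-come first-serve allocation, Optimal allocation, Asymptotic optimality, Spare parts

## 1 Introduction

In a large ATO system, an order may need many components, and one missing component delays the whole order. Practitioners commonly set base-stock levels one component at a time using ISS, and allocate components by FCFS.

Van Jaarsveld and Scheller-Wolf (2015), hereafter vJ&S-W, evaluated this practice on industrial-scale instances. ISS did well unless lead time demands were strongly correlated. FCFS was usually fairly close to an SP lower bound for optimal allocation. The exception was a repair shop with 110 spare parts, where the bound lay up to 60% below the best FCFS policy. They suspected that the bound was at fault, and left the matter open. They also proved that ISS with FCFS is asymptotically optimal for a fixed system as penalties grow.

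What sets an industrial-scale system apart, however, is its size. Size makes simultaneous stock-outs more likely, and it gives a clever allocation rule more orders to choose from. Both effects seem to work against the simple policy. We therefore ask:

1. Can size alone, at fixed NV fractiles, make ISS with FCFS asymptotically optimal among all policies?
2. When it does not, how much is lost through ISS, and how much through FCFS?
3. In a large repair shop, is the gap to the SP bound due to FCFS or to the bound?

The answer to the first question is yes (Proposition 2 and Corollary 3). Suppose, for example, that each product has about $m$ components of comparable value, and that NV fractiles are bounded away from 0 and 1. Suppose also that mean lead time demands lie between $\log^3m$ and a power of $m$, lead time ratios are polynomially bounded, and pairwise correlations are $o(\log^{-2}m)$. Then rationing, priorities and coordinated ordering together save only a vanishing fraction of the cost. This holds even if products have different fractiles and components have different lead times.

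We answer the other two questions for a symmetric version of the repair shop of vJ&S-W, under the growth conditions in the abstract. Proposition 4 gives the leading terms of the ISS cost, the best FCFS base-stock cost, the SP bound and the optimal cost. In particular, when correlation vanishes and $\alpha=0$, FCFS is asymptotically optimal, while the ratio of the SP bound to the optimal cost tends to zero.

Section 2 reviews related work. Section 3 gives the model and the new lower bound. Section 4 states and discusses the results, and Section 5 concludes. Proofs are in the appendices.

## 2 Literature review

**FCFS allocation:** The ISS base-stock levels are due to Lu and Song (2005). The tagged-demand formula that we use for FCFS costs comes from vJ&S-W. Their high-penalty theorem is the closest earlier result to our Proposition 2. It fixes the system and sends all NV fractiles to 1.

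**Non-FCFS allocation:** Doğru et al. (2010) and Reiman and Wang (2012) derive SP lower bounds on the cost of any policy. For a fixed bill of materials, these bounds are asymptotically attained as lead time demand grows, both for equal lead times (Reiman and Wang 2015) and for unequal ones (Reiman et al. 2023). In general the policies that attain them are not FCFS. We show that the volume needed for this limit to take hold can exceed $\exp(m^\alpha)$ for every $\alpha<1$.

**Approximation guarantees:** DeValve et al. (2020) use dual solutions to analyze a newsvendor decomposition of the one-period problem. Its guarantee deteriorates with product size; they also obtain a factor 1.8 by rounding. DeValve and Myles (2025) obtain a factor 1.618 for dynamic inventory networks under a cost condition, with a lower bound that also accounts for backlog costs across time.

**Many components:** Meijer et al. (2024) use extreme value theory to set inventory and capacity in a large assembly system. Their system has one end product, so allocation among products does not arise.

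The random prices in our bound are multipliers for non-anticipativity, as in Rockafellar and Wets (1976) and Brown et al. (2010). Lemma 7 adapts the limited-independence moment method of Schmidt et al. (1995). We know of no earlier result on the optimality of FCFS in the many-component limit.

## 3 Methods

### 3.1 Model and preliminaries

We follow the notation of vJ&S-W, with superscripts $i\in\mathcal I$ for products and subscripts $j\in\mathcal J$ for components.

- Product $i$ needs one unit of each component in $\mathcal J^i$, and $\mathcal I_j=\{i:j\in\mathcal J^i\}$.
- Product demands are independent Poisson processes with rates $\lambda^i>0$, and $\lambda_j=\sum_{i\in\mathcal I_j}\lambda^i>0$.
- Lead times are $l_j>0$, with maximum $\bar l$.
- $D_j(t)$ is the demand for component $j$ in $(t-l_j,t]$. Its mean is $\mu_j=\lambda_jl_j$.
- Holding and back-order cost rates are $h_j>0$ and $b^i>0$. We write $h^i=\sum_{j\in\mathcal J^i}h_j$ and $\tilde b^i=b^i+h^i$. The NV fractile is $f^i=b^i/\tilde b^i$.
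- $H_j(t)$ is on-hand inventory, including committed units. $B^i(t)$ is the number of back-orders, and $P_j(t)$ is the inventory position.

The system starts with finite stock and no back-orders, and assembly is instantaneous. A *policy* is any non-anticipative, possibly randomized, rule for ordering and allocating components. Its cost is
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\Big[\sum_jh_jH_j(t)+\sum_ib^iB^i(t)\Big]dt,$$
and $C^*$ is the infimum over all policies. Every policy satisfies, for $t\ge\bar l$,
$$H_j(t)-\sum_{i\in\mathcal I_j}B^i(t)=P_j(t-l_j)-D_j(t).\tag{1}$$
Under base-stock levels $s_j\in\{0,1,\dots\}$ and any allocation rule, the expected cost rate at such $t$ is therefore
$$\sum_jh_j(s_j-\mu_j)+\sum_i\tilde b^i\,\mathbb EB^i(t).\tag{2}$$
We drop $t$ when only a distribution matters, and write $x\sim y$ for $x/y\to1$.

### 3.2 Base-stock levels under FCFS

Tag a demand arriving at time 0. Let $T_j(k)$ be the time of the $k$th most recent earlier demand for component $j$, with $T_j(0)=0$. As vJ&S-W show, the FCFS cost is
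$$C(\vec s)=\sum_jh_j(s_j-\mu_j)+\sum_i\lambda^i\tilde b^i\,\mathbb E\max_{j\in\mathcal J^i}\big(l_j+T_j(s_j)\big)^+.\tag{3}$$
Let $C^{fc}$ be its minimum. Replacing the maximum by a sum and applying Little's law gives
$$C(\vec s)\le\sum_j\Big[h_j(s_j-\mu_j)+\tilde b_j\,\mathbb E(D_j-s_j)^+\Big],\qquad\tilde b_j=\sum_{i\in\mathcal I_j}\frac{\lambda^i\tilde b^i}{\lambda_j}.\tag{4}$$
The ISS levels minimize the right side. Let $C^{iss}$ be their true cost (3). Then $C^*\le C^{fc}\le C^{iss}$.

### 3.3 A lower bound on the costs of any policy

The SP bound of vJ&S-W is
$$C^{sp}=\min_{\vec s}\ \sum_jh_j(s_j-\mu_j)+\mathbb E\min\Big\{\sum_i\tilde b^ix^i:\ x\ge0,\ \sum_{i\in\mathcal I_j}x^i\ge D_j-s_j\ \ \forall j\Big\}.\tag{5}$$
It may back-order any product, whether or not that product was recently demanded. In effect, it has a free and unlimited supply of old back-orders. The bound below charges for that supply.

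A *price* for component $j$ is a bounded nonnegative function $y_j$ of the demands of the last $l_j$ time units, with $\mathbb Ey_j=h_j$. Let $Y^i=\sum_{j\in\mathcal J^i}y_j$. Let $A^i$ be the number of product $i$ demands in the last $\bar l$ time units.

**Proposition 1.** *Suppose that prices $y_j$ and constants $c^i$ satisfy*
$$c^i+\mathbb E(Y^i-c^i)^+\le\tilde b^i\quad\text{for all }i.\tag{6}$$
*Then*
$$C^*\ge\sum_j\operatorname{Cov}(y_j,D_j)-\sum_i\mathbb E\big[A^i(Y^i-c^i)^+\big].\tag{7}$$

Dual solutions of (5) must satisfy $Y^i\le\tilde b^i$ for every product in every scenario. Proposition 1 allows rare violations, and charges for them only when the product has actually been demanded.

## 4 Results

### 4.1 General bills of materials

Consider a sequence of systems with a size parameter $m\to\infty$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in $i$ and $j$. Let $\varphi(x)=(1+x)\log(1+x)-x$, and define $\theta_j>0$ by
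$$\mu_j\varphi(\theta_j)=\log m.$$
Thus $\mu_j\theta_j$ is the safety stock at which Chernoff's bound on the stock-out probability equals $1/m$. Put
$$\bar\theta=\max_j\theta_j,\qquad v=\max_j\log\frac{(3+\mu_j)\bar l}{l_j},\qquad\rho=\max_{j\ne j'}\operatorname{Corr}(D_j,D_{j'}).$$
We assume:

- **(A1) Size.** $h^i/h_j=m^{1+o(1)}$ whenever $j\in\mathcal J^i$. Also $b^i/h^i\le m^{o(1)}$, and $f^i\ge f$ for a fixed $f>0$.
- **(A2) Volume.** $\mu_j\ge m^{-o(1)}$ and $v\le m^{o(1)}$.
- **(A3) Correlation.** $\rho\,v\,(1+\bar\theta)^{cv}\log m\to0$ for every fixed $c>0$.

**Proposition 2.** *Assume (A1)–(A3).*

1. *If $\sum_{j\in\mathcal J^i}h_j\theta_j\le b^i$ for all $i$, then $C^*\sim C^{fc}\sim C^{iss}\sim\sum_jh_j\mu_j\theta_j$.*
2. *If lead times are equal and $b^i=\beta h^i$ for all $i$, with $\beta\le\min_j\theta_j$, then $C^*\sim C^{fc}\sim\beta\sum_jh_j\mu_j$. This cost is attained by FCFS with all base-stock levels zero.*

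The condition in Part 1 says that stocking pays. It holds automatically when $\mu_j/\log m\to\infty$. It is also mild for slow movers: for $\mu_j=1$ and $m=1000$ we have $\theta_j<6$, so fractiles of $6/7$ suffice. When lead times, fractiles and the $\mu_j$ are each equal across the system, one of the two parts always applies.

**Corollary 3.** *Assume (A1), $\log^3m\le\mu_j\le m^{O(1)}$, $\bar l/l_j\le m^{O(1)}$ and $\rho=o(\log^{-2}m)$. Then*
$$C^*\sim C^{iss}\sim\sqrt{2\log m}\,\sum_jh_j\sqrt{\mu_j}.$$

For example, the correlation condition holds if an order fills each of $m$ slots independently with one of $\lceil\log^3m\rceil$ equally popular options specific to that slot.

### 4.2 The repair shop

A shop stocks $n$ parts, each with $h_j=l_j=1$. Repairs arrive at rate $\Lambda$, and each repair needs each part independently with probability $q$. Every subset $S$ of parts, called a *kit*, is thus a product.

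The mean kit size is $m=nq$, and mean lead time demand is $\mu=\Lambda q$. Any two lead time demands have correlation $q$. As in vJ&S-W, every repair has penalty $b=\beta m$, where $\beta=f/(1-f)$. We fix $f\in(0,1)$ and assume
$$m\to\infty,\quad q\to\rho\in[0,1),\quad\log n=m^{o(1)},\quad\frac{\mu}{\log m}\to\infty,\quad\frac{\log\log\mu}{\log m}\to\alpha\in[0,1).\tag{8}$$
All polynomial volumes have $\alpha=0$. Define
$$U=n\sqrt{2\mu(1-q)\log m},\qquad a=\sqrt{1-\alpha},\qquad\kappa=\min\Big\{1,\frac{\beta\rho}{1-\rho}\Big\}.$$

**Proposition 4.** *For the repair shop under (8):*

1. $C^{iss}/U\to(1-\rho)^{-1/2}$.
2. $C^{fc}/U\to1$.
3. $C^{sp}/U\to\min\{1,\beta\rho\}$.
4. $C^*/U\to a+(1-a)\kappa$.

**Corollary 5.** *Under (8), $C^{fc}/C^*\to1$ if and only if $\alpha=0$ or $\rho+f\ge1$. Further, $C^{sp}/C^*\to1$ if and only if $\beta\rho\ge1$. If $\rho=0$, then $C^{sp}/C^*\to0$.*

### 4.3 Discussion

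The following informal account explains the constants.

Under FCFS a repair waits for the latest of about $m$ parts, which calls for a safety factor $\sqrt{2\log m}$. Only the part-specific share $1-\rho$ of the demand variance needs this factor. ISS applies it to the whole variance and so pays $(1-\rho)^{-1/2}$. This agrees with the sensitivity to correlation that vJ&S-W observed.

To beat FCFS, a policy must delay repairs that need many scarce parts at once. Among the repairs that actually arrive, it can find kits containing only about $\log\mu$ prescribed parts, up to a factor $m^{o(1)}$. For $\rho=0$ this lowers the safety factor to $\sqrt{2\log(m/\log\mu)}$, which gives the constant $a$. The SP bound instead assumes that the ideal kit is always available.

Table 1 summarizes the limits.

| Regime | $C^{iss}/C^*$ | $C^{fc}/C^*$ | $C^{sp}/C^*$ |
|---|---|---|---|
| $\alpha=0$, $\rho=0$ | $1$ | $1$ | $0$ |
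| $\alpha=0$, or $\rho+f\ge1$ | $(1-\rho)^{-1/2}$ | $1$ | $\min\{1,\beta\rho\}$ |
| $\alpha>0$, $\rho=0$ | $(1-\alpha)^{-1/2}$ | $(1-\alpha)^{-1/2}$ | $0$ |

*Table 1: Limiting cost ratios for the repair shop under (8).*

## 5 Conclusions and future research

Under weak correlation and the other conditions of Proposition 2, Part 1, size alone makes ISS with FCFS asymptotically optimal among all policies. In the symmetric repair shop under (8), correlation determines the loss from ISS, while an asymptotic loss from FCFS requires volume exponential in a power of $m$. At smaller volumes the limiting gap between FCFS and the SP bound is entirely due to the bound, as vJ&S-W suspected for their instance.

These are limit results, and our error terms decay only logarithmically in $m$. They do not determine the gap for the 110-part instance. Proposition 1 holds for every finite system, so optimizing its prices numerically is a natural next step. It also remains to treat general bills of materials with non-vanishing correlation, and systems in which stocking pays for only some products.

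## A Price construction

Our prices are truncated likelihood ratios. The first lemma controls the first term of (7).

**Lemma 6.** *Fix a component $j$, a number $\theta>0$ and a function $g:\mathcal I\to(-1,\theta]$. Let $N^i$ count the product $i$ demands in the last $l_j$ time units, and put*
$$L=\prod_i(1+g(i))^{N^i}e^{-l_j\lambda^ig(i)},\qquad K=l_j\sum_i\lambda^i\varphi(g(i)),\qquad G=l_j\sum_{i\in\mathcal I_j}\lambda^ig(i).$$
*For $M>e^K$, let*
$$Z=\min(L,M)+\mathbb E(L-M)^+,\qquad\varepsilon=\frac{(2+\log(1+\theta))K}{(\log M-K)^2}.$$
*Then $\mathbb EZ=1$, $0\le Z\le\min(M+1,L+\varepsilon)$, and*
$$\operatorname{Cov}(Z,D_j)\ge G-\sqrt{\varepsilon(G^2+G+\mu_j)}.$$

*Proof.* We have $\mathbb EL=1$, so $\mathbb EZ=1$ and $Z\le M+1$. Under the measure $\hat{\mathbb P}$ with density $L$, the $N^i$ are independent Poisson with means $l_j\lambda^i(1+g(i))$. Hence $\log L$ has mean $K$ and variance $l_j\sum_i\lambda^i(1+g(i))\log^2(1+g(i))$ under $\hat{\mathbb P}$.

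For all real $x$ we have $x^2\le(2+x^+)(x-1+e^{-x})$. For $x\le0$ this follows from Taylor's formula. For $x>0$ it reduces to $(2+x)e^{-x}\ge2-x$, that is, to $\tanh(x/2)\le x/2$. Taking $x=\log(1+g(i))$ bounds the variance by $(2+\log(1+\theta))K$. Chebyshev's inequality now gives
$$\mathbb E(L-M)^+\le\hat{\mathbb P}(L>M)\le\varepsilon.$$
Finally,
$$\operatorname{Cov}(Z,D_j)=G-\mathbb E\big[(L-M)^+(D_j-\mu_j)\big]\ge G-\hat{\mathbb E}\big[|D_j-\mu_j|;\,L>M\big].$$
Apply Cauchy–Schwarz, using $\hat{\mathbb E}(D_j-\mu_j)^2=G^2+G+\mu_j$. ∎

The second lemma controls (6) and the last term of (7).

**Lemma 7.** *For $j$ in a finite set $S$, let $0\le y_j\le\min(\pi,\,p_j+p_j'L_j)$, where $\pi,p_j,p_j'\ge0$ are constants and $L_j\ge0$. Let $k\ge1$ be an integer, and suppose that $\mathbb E\prod_{j\in F}L_j\le e^{\eta|F|}$ for all $F\subseteq S$ with $|F|\le k$. Put $R=\sum_{j\in S}(p_j+p_j'e^\eta)+k\pi$. Then, for $c>0$,*
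$$\mathbb E\Big(\sum_{j\in S}y_j-c\Big)^+\le R\,(R/c)^{k-1}.$$

*Proof.* Expanding the product gives $\mathbb E\prod_{j\in F}y_j\le\prod_{j\in F}(p_j+p_j'e^\eta)$ for $|F|\le k$. Write $(\sum_jy_j)^k$ as a sum over sequences $(j_1,\dots,j_k)$, and bound each factor whose index has already appeared by $\pi$. Take expectations, and sum over $j_k$, then $j_{k-1}$, and so on. Each summation contributes a factor at most $R$, so $\mathbb E(\sum_jy_j)^k\le R^k$. Now use $(x-c)^+\le x^k/c^{k-1}$ for $x\ge0$. ∎

We combine Lemma 7 with Mecke's formula (Last and Penrose 2017, Theorem 4.1). For a nonnegative function $\Phi$ of the demands, it states that
$$\mathbb E[A^i\Phi]=\lambda^i\int_0^{\bar l}\mathbb E\,\Phi^{+t}\,dt,\tag{9}$$
where $\Phi^{+t}$ is $\Phi$ evaluated after inserting a product $i$ demand of age $t$. Such an insertion multiplies the variable $L$ of Lemma 6 by at most $1+\theta$.

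## B Proof of propositions

### Proof of Proposition 1

Take a policy with finite cost. Its expected cost rate is finite for almost every $t\ge\bar l$; fix such a $t$. Since back-orders cannot exceed cumulative demand, all terms of (1) are integrable.

The price $y_j(t)$ has mean $h_j$ and is independent of $P_j(t-l_j)$. Multiply (1) by $h_j-y_j(t)$, take expectations and sum over $j$. This shows that the expected cost rate at $t$ equals
$$\sum_j\operatorname{Cov}(y_j,D_j)+\sum_j\mathbb E[y_j(t)H_j(t)]+\sum_i\mathbb E\big[(\tilde b^i-Y^i(t))B^i(t)\big].$$
The middle sum is nonnegative.

Let $e^i=\mathbb E(Y^i-c^i)^+$. By (6), $\tilde b^i-Y^i\ge e^i-(Y^i-c^i)^+$. Also $B^i(t)\le B^i(t-\bar l)+A^i(t)$, and $B^i(t-\bar l)$ is independent of $Y^i(t)$. Therefore
$$\mathbb E\big[(\tilde b^i-Y^i(t))B^i(t)\big]\ge e^i\big(\mathbb EB^i(t)-\mathbb EB^i(t-\bar l)\big)-\mathbb E\big[A^i(Y^i-c^i)^+\big].$$
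The integral of the first term on the right over $[\bar l,T]$ is at least $-e^i\int_0^{\bar l}\mathbb EB^i(t)\,dt$, a finite constant. Divide by $T$ and let $T\to\infty$. ∎

### Proof of Proposition 2

For $\theta>0$ and $\nu=\log(1+\theta)$, the facts $\varphi''(x)=1/(1+x)$ and $\nu\le\theta$ give
$$\frac{\theta^2}{2(1+\theta)}\le\varphi(\theta)\le\frac{\theta^2}2,\qquad\varphi(\theta)\le\theta\nu\le\frac{\theta^2(1+\nu)}{1+\theta}.\tag{10}$$
Put $\nu_j=\log(1+\theta_j)$. By (10) and (A2),
$$\nu_j=o(\log m),\qquad\frac{\mu_j\theta_j^2}{1+\theta_j}\to\infty,\qquad\mu_j\theta_j^2\le2(1+\bar\theta)\log m.\tag{11}$$

*Step 1: upper bounds.* As a function of real $s_j$, the $j$th term of (4) is convex and piecewise linear, with breakpoints at the nonnegative integers. It decreases on the negative axis. We may therefore bound its minimum by its value at any real $s_j$.

Since $x^+\le e^{\nu_jx-1}/\nu_j$, we have $\mathbb E(D_j-s_j)^+\le\nu_j^{-1}\exp(\mu_j\theta_j-\nu_js_j-1)$. Take $s_j=(\mu_j\theta_j+\log(\tilde b_j/h_j)-1)/\nu_j$, and use $\mu_j\theta_j+\log m=\mu_j(1+\theta_j)\nu_j$. The $j$th term is then at most
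$$h_j\Big(\mu_j\theta_j+\frac1{\nu_j}\log\frac{\tilde b_j}{mh_j}\Big).$$
By (10), $1/\nu_j\le\mu_j\theta_j/\log m$. By (A1), $\tilde b_j/h_j=m^{1+o(1)}$. Hence
$$C^{iss}\le(1+o(1))\sum_jh_j\mu_j\theta_j.\tag{12}$$
In Part 2, zero base-stock levels make each demand wait exactly one lead time, and no stock is held. The cost is $\beta\sum_jh_j\mu_j$.

It remains to prove $C^*\ge(1-o(1))\sum_jh_j\mu_jx_j$, where $x_j=\theta_j$ in Part 1 and $x_j=\beta$ in Part 2. In both cases
$$\min(\theta_j,f)\le x_j\le\theta_j,\qquad\sum_{j\in\mathcal J^i}h_jx_j\le b^i.\tag{13}$$

*Step 2: prices.* Fix $\delta\in(0,1/4)$ and let $\theta_j'=(1-2\delta)\theta_j$. Apply Lemma 6 with $g(i)=\theta_j'\mathbf 1\{i\in\mathcal I_j\}$ and $M=m^{1-\delta}$, obtaining $L_j$, $Z_j$ and $\varepsilon_j$. Convexity of $\varphi$ gives $K\le(1-2\delta)\log m$, so $\varepsilon_j\to0$ by (11). Also $G=\mu_j\theta_j'$, and $G+\mu_j=o(G^2)$ by (11).

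Set $\omega_j=x_j/\theta_j$ and $y_j=h_j(1-\omega_j+\omega_jZ_j)$. These are prices, and
$$\operatorname{Cov}(y_j,D_j)\ge(1-2\delta-o(1))\,h_j\mu_jx_j.\tag{14}$$

*Step 3: mixed moments.* Since $v\ge1$, there is a constant $c=c(\delta,f)$ such that $k=\lceil cv\rceil$ satisfies $(1-\delta f)^{k-1}\le\delta fe^{-v}$. For a set $F$ of at most $k$ components, let $F(i,t)=\{j\in F\cap\mathcal J^i:l_j>t\}$. The Poisson generating functional gives
$$\log\mathbb E\prod_{j\in F}L_j=\sum_i\lambda^i\int_0^{\bar l}\Big[\prod_{j\in F(i,t)}(1+\theta_j')-1-\sum_{j\in F(i,t)}\theta_j'\Big]dt.$$
The bracket is at most $(1+\bar\theta)^{k-2}\sum\theta_j\theta_{j'}$, summed over unordered pairs in $F(i,t)$. For each pair,
$$\sum_i\lambda^i\int_0^{\bar l}\mathbf 1\{j,j'\in F(i,t)\}\,dt=\operatorname{Cov}(D_j,D_{j'})\le\rho\sqrt{\mu_j\mu_{j'}}.$$
By (11), it follows that $\mathbb E\prod_{j\in F}L_j\le e^{\eta|F|}$ with $\eta=k\rho(1+\bar\theta)^k\log m$. By (A3), $\eta\to0$.

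*Step 4: applying Proposition 1.* With or without one inserted demand, we have $y_j\le h_j(M+1)$ and
$$y_j\le h_j\big(1-\omega_j+\omega_j\varepsilon_j+\omega_j(1+\theta_j')L_j\big),$$
where $L_j$ is evaluated without the insertion. By (A1) and (A2), $k(M+1)\max_{j\in\mathcal J^i}h_j=o(h^i)$. So Lemma 7 applies to $\mathcal J^i$ with
$$R^i=(1+o(1))\sum_{j\in\mathcal J^i}h_j\big(1+(1-2\delta)x_j\big)\le(1+o(1))(1-2\delta f)\,\tilde b^i,$$
where the inequality uses (13) and $f^i\ge f$.

Take $c^i=(1-\delta f)\tilde b^i$. For large $m$ we have $R^i\le(1-\delta f)c^i$. Thus, with or without the insertion,
$$\mathbb E(Y^i-c^i)^+\le\delta fe^{-v}R^i.$$
This gives (6). By (9), the last sum in (7) is at most
$$2\delta fe^{-v}\sum_jh_j\mu_j\,\frac{\bar l}{l_j}\,(1+x_j).$$
By (10), $1/\theta_j\le\sqrt{\mu_j}$, so (13) gives $f(1+x_j)\le(3+\mu_j)x_j$. By the definition of $v$, the last display is at most $2\delta\sum_jh_j\mu_jx_j$.

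Together with (14), this yields $C^*\ge(1-4\delta-o(1))\sum_jh_j\mu_jx_j$. Let $\delta\to0$. ∎

### Proof of Corollary 3

Here $\theta_j\sim\sqrt{2\log m/\mu_j}=O(1/\log m)$ and $v=O(\log m)$. Thus $(1+\bar\theta)^{cv}$ is bounded, and (A2) and (A3) hold. Since $\bar\theta\to0$ and $b^i\ge fh^i$, Part 1 of Proposition 2 applies. ∎

### Proof of Proposition 4

Let $\sigma^2=\mu(1-q)$ and $u=\sigma\sqrt{2\log m}$. Then $U=nu$ and $u=o(\sigma^2)$. Let $N$ be the number of repairs in the last time unit, and put $X_j=D_j-qN$. Note that
$$m\sqrt\Lambda\le n\sqrt\mu=o(U).$$
We use two standard inequalities.

- *Bernstein's inequality.* Consider a centered compound Poisson process with jumps at most 1 in absolute value and terminal variance $V$. Its running maximum exceeds $x$ with probability at most $\exp(-x^2/(2V+x))$.
- *Kolmogorov's lower bound* (Stout 1974, Theorem 5.2.2). Let $X$ be binomial or Poisson with variance $V$, and let $z\to\infty$ with $z=o(\sqrt V)$. Then $\mathbb P(X>\mathbb EX+z\sqrt V)\ge e^{-(1+o(1))z^2/2}$.

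Let $X_j^*$ be the maximum of $X_j$ as the look-back window grows from length 0 to length 1. Bernstein's inequality and integration of the tail give, for fixed $c>0$,
$$\mathbb P(X_j^*>cu)\le m^{-c^2+o(1)},\qquad\mathbb E(X_j^*-cu)^+\le\sigma m^{-c^2+o(1)}.\tag{15}$$
For every $\delta>0$, we have $(\max_jX_j-u)^+\le\delta u+\sum_j(X_j-(1+\delta)u)^+$. Hence
$$m\,\mathbb E\big(\max_jX_j-u\big)^+=o(U).\tag{16}$$

Given $N$, the $D_j$ are independent binomials. Moreover $N/\Lambda\to1$ and $(qN-\mu)/u\to0$ in probability. Fix $\delta\in(0,1)$. For all $N$ in a set of probability tending to 1, Kolmogorov's bound shows that each $D_j$ exceeds $\mu+(1-\delta)u$ with conditional probability at least $m^{-(1-\delta)^2+o(1)}$. So, uniformly over sets $S$ with $|S|\ge m/2$,
$$\mathbb P\Big(\max_{j\in S}D_j\ge\mu+(1-\delta)u\Big)\to1.\tag{17}$$
Since $\mathbb E(\mu-D_1)^+\le\sqrt\mu=o(u)$, it follows that
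$$\mathbb E\max_jD_j\ge\mu+(1-o(1))u.\tag{18}$$

**Part 1.** Here $\tilde b_j=b+1+(n-1)q\sim(1+\beta)m$. The derivation of (12) needed only $\tilde b_j/h_j=m^{1+o(1)}$, so $C^{iss}\le(1+o(1))n\sqrt{2\mu\log m}$.

Conversely, the ISS level $s$ satisfies $\mathbb P(D_j>s)\le1/\tilde b_j$. Kolmogorov's bound gives $s-\mu\ge(1-o(1))\sqrt{2\mu\log m}$, and $C^{iss}\ge n(s-\mu)$ by (3).

**Part 2.** Let $S$ and $W$ be the kit and waiting time of the tagged repair. The kit is independent of earlier demands, and (3) reads
$$C(\vec s)=n(\bar s-\mu)+\Lambda\,\mathbb E[(b+|S|)W],\qquad\bar s=\frac1n\sum_js_j.$$

For the upper bound, take every $s_j=s=\lceil\mu+(1+\delta)u\rceil$. Let $N^*$ be the running maximum of the centered repair count over the same windows as in $X_j^*$. Doob's inequality gives $\mathbb EN^*\le2\sqrt\Lambda$.

If $W>0$, some $j\in S$ had $s$ demands in the last $1-W$ time units. For this part, $s\le X_j^*+qN^*+\mu(1-W)$. Therefore
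$$\mu W\le qN^*+\sum_{j\in S}\big(X_j^*-(1+\delta)u\big)^+.$$
By (15), the waiting cost is at most $O(m\sqrt\Lambda)+n\sigma m^{1-(1+\delta)^2+o(1)}=o(U)$. Thus $C^{fc}\le(1+\delta+o(1))U$.

For the lower bound, take any $\vec s$. When $S\neq\emptyset$, choose $J$ uniformly among the maximizers of $D_j$ over $S$. Condition on $S$, on $J$, and on the multiset of kits demanded in the last time unit. The arrival times of these kits are then independent and uniform. If $s_J\le D_J$, the conditional mean of $-T_J(s_J)$ is $s_J/(D_J+1)$. In every case, the conditional mean of $W$ is therefore at least $1-s_J/(D_J+1)$.

By symmetry, $J$ is uniform on all parts given $(|S|,D_J)$. Hence
$$\mathbb E\big[W\,\big|\,|S|,D_J\big]\ge\Big(1-\frac{\bar s}{D_J+1}\Big)^+.$$
Let $z=\mu+(1-\delta)u$. By (17), and since $|S|/m\to1$ in probability and $\Lambda m=n\mu$,
$$C(\vec s)\ge n\Big[\bar s-\mu+(1+\beta-o(1))\frac\mu z\,(z-\bar s)^+\Big],$$
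uniformly in $\vec s$. The coefficient of $(z-\bar s)^+$ eventually exceeds 1, so $C^{fc}\ge n(z-\mu)=(1-\delta)U$. Let $\delta\to0$ in both bounds.

**Part 3.** The inner minimum in (5) equals
$$b\max_j(D_j-s_j)^++\sum_j(D_j-s_j)^+.$$
Indeed, feasibility forces $\sum_Sx^S\ge\max_j(D_j-s_j)^+$ and $\sum_S|S|x^S\ge\sum_j(D_j-s_j)^+$. Back-ordering the level sets of the shortage vector attains both bounds. Thus
$$C^{sp}=\min_{\vec s}\ \mathbb E\Big[\sum_j(s_j-D_j)^++b\max_j(D_j-s_j)^+\Big].$$

A uniformly chosen maximizer of $D_j$ is uniform on all parts. So the objective is at least
$$n(\bar s-\mu)^++b\big(\mathbb E\max_jD_j-\bar s\big)^+\ge\min(n,b)\big(\mathbb E\max_jD_j-\mu\big).$$
Now (18) and $b=\beta qn$ give the lower bound.

For the upper bound, take all $s_j=\lceil\mu+xu\rceil$ with $x\in\{0,1\}$. By (16), the objective is at most $xU+(1-x)bu+o(U)$.

**Part 4, lower bound.** Fix $a_0\in(0,a)$, and exponents satisfying $a_0^2<\gamma<1-\alpha$ and $\alpha<\gamma'<1-\gamma$. Apply Lemma 6 to part $j$ with
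$$g_j(S)=\theta\,(\mathbf 1\{j\in S\}-q),\qquad\theta=a_0u/\sigma^2\to0,\qquad M=m^\gamma.$$
Then $G=a_0u$ and $K\sim\theta^2\sigma^2/2=a_0^2\log m$. So $\varepsilon\to0$ and $\operatorname{Cov}(Z_j,D_j)\ge(a_0-o(1))u$.

For a random kit $S$, the variables $g_j(S)$ are independent with mean zero. Hence, for every set $F$ of parts,
$$\mathbb E\prod_{j\in F}L_j=\exp\Big(\Lambda\,\mathbb E\Big[\prod_{j\in F}(1+g_j(S))-1\Big]\Big)=1.$$

Define $V_1,\dots,V_n$ by dividing the amount $n$ equally among the parts with the largest $D_j$. By symmetry $\mathbb EV_j=1$, and by (18), $\sum_j\operatorname{Cov}(V_j,D_j)\ge(1-o(1))U$.

Fix $w\in[0,\kappa)$ if $\rho>0$, and let $w=0$ if $\rho=0$. Use the prices
$$y_j=(1-w)Z_j+wV_j.$$
Choose $\zeta\in(0,1/2)$ such that $w(1-q)/q+4\zeta\le\beta$ for large $m$. Call a kit *typical* if $\big||S|-m\big|\le\zeta m$.

For a typical kit, put $c^S=(1-w)(1+2\zeta)m+wn$. Then $c^S\le b+|S|-\zeta m$, and
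$$(Y^S-c^S)^+\le\Big(\sum_{j\in S}Z_j-(1+2\zeta)m\Big)^+.$$
Apply Lemma 7 to the $Z_j$ with $k=\lceil m^{\gamma'}\rceil$, $\eta=0$ and
$$R=|S|(1+\theta+\varepsilon)+k(M+1)\le(1+\zeta+o(1))m.$$
With or without an inserted repair, this gives $\mathbb E(Y^S-c^S)^+\le2me^{-c'k}$ for a constant $c'>0$. So (6) holds for typical kits when $m$ is large.

For other kits, put $c^S=0$. Then (6) holds because $\mathbb EY^S=|S|$. These kits have total arrival rate at most $2\Lambda e^{-\zeta^2m/3}$ by Chernoff's bound, and always $Y^S\le n(M+1)$.

By (9), the last sum in (7) is at most
$$2\Lambda me^{-c'k}+2\Lambda n(M+1)e^{-\zeta^2m/3}.$$
This tends to zero, since $\log(\Lambda n)\le m^{\alpha+o(1)}$ and $\alpha<\gamma'<1$. Proposition 1 gives $C^*\ge\big((1-w)a_0+w-o(1)\big)U$. Let $a_0\to a$ and $w\to\kappa$.

**Part 4, upper bound.** If $\alpha=0$ or $\kappa=1$, Part 2 suffices. Otherwise, fix $a_1\in(a,1)$ and $\alpha'\in(1-a_1^2,\alpha)$, and set
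$$d=\lceil m^{\alpha'}\rceil,\qquad\tau=\mu^{-1/4},\qquad\Delta=\mu^{2/5},\qquad Q=\frac{(1-a_1)u}{1-q}.$$
Since $\alpha'<\alpha$, (8) gives $q^{-d}\le n^d=\mu^{o(1)}$. In particular $n=\mu^{o(1)}$ and $\Lambda=\mu^{1+o(1)}$. We use the common base-stock level
$$s=\lceil\mu+a_1u-qQ+2\Delta\rceil,$$
which is positive for large $m$.

*The allocation rule.* At each epoch $t_\ell=\ell\tau\ge1$, build a list of sets of parts, called bundles, from the current values of $N$ and $X_j$:

1. Let $r_j=\lceil(X_j-a_1u)^+/(1-q)\rceil$.
2. For each integer $p\ge1$, split $\{j:r_j\ge p\}$ into as few bundles of size at most $d$ as possible. Part $j$ now lies in exactly $r_j$ bundles.
3. Add as few empty bundles as possible to make the length $\Gamma$ of the list at least $Q+(N-\Lambda)^+$.
4. If $\Gamma>\mu^{2/3}$, discard the list.

Each repair arriving in $(t_\ell,t_\ell+\tau]$ independently draws at most one entry of the list. It draws entry $F$ with probability $1/(\Lambda\tau q^{|F|})$, regardless of its kit. These probabilities sum to at most $\mu^{-1/12}q^{-d}\le1$.

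If its kit contains the drawn bundle, the repair is *parked* for exactly $\tau$ time units and then *released*. All other repairs are released on arrival. Parts are ordered on arrival, and are allocated to released repairs by FCFS in order of release.

Given the past at $t_\ell$, each entry of a retained list generates parked repairs at Poisson rate $1/\tau$. Their kits contain the bundle, and contain every other part with probability $q$. Parked repairs needing part $j$ therefore arrive at rate $\chi_j/\tau$, where
$$\chi_j=q\Gamma+(1-q)r_j\ge qQ+q(N-\Lambda)+X_j-a_1u\ge D_j(t_\ell)-s+2\Delta.\tag{19}$$

*Released repairs cost $o(1)$.* Fix $t\ge3$, with $t_\ell\le t<t_{\ell+1}$. The repairs parked at time $t$ arrived in $(t-\tau,t_\ell]$ or in $(t_\ell,t]$. If both lists are retained, the two counts of those needing part $j$ are Poisson, each conditionally on the past at its own epoch. Their conditional means add up to a convex combination of the two values of $\chi_j$.

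Call $t$ *good* if the following hold for all $j$ and for both epochs $t'\in\{t_{\ell-1},t_\ell\}$:

- (a) The list is retained.
- (b) $D_j(t)\le D_j(t')+\Delta$.
- (c) The corresponding parked count is at least its conditional mean minus $\Delta/2$.

For large $m$, failure of (a) requires some $X_j$, or $N-\Lambda$, to exceed $\mu^{3/5}$. In (b), $D_j(t)-D_j(t')$ is a difference of independent Poisson variables with equal means at most $2\mu^{3/4}$. In (c), the means are at most $\mu^{2/3}$. Bernstein's inequality and a union bound show that $t$ is good except with probability at most $\exp(-\mu^{1/25})$.

At a good time, (19) implies that at least $D_j(t)-s$ parked repairs need part $j$, for every $j$. The cumulative supply of part $j$ equals its cumulative demand minus $D_j(t)-s$. It therefore covers all released repairs, so none of them is waiting.

At any time $t$, every repair released by $t-1$ has been completed, because the parts ordered for all such repairs have arrived. Waiting repairs thus arrived in $(t-2,t]$. By Cauchy–Schwarz, released repairs contribute at most
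$$(b+n)(2\Lambda+1)\exp(-\mu^{1/25}/2)=o(1)$$
to (2), uniformly in $t\ge3$.

*Parked repairs.* Step 2 of the rule creates at most $\max_jr_j+d^{-1}\sum_jr_j$ bundles. Hence
$$\Gamma\le Q+1+(N-\Lambda)^++\frac{(\max_jX_j-u)^+}{1-q}+\frac1d\sum_jr_j.$$
By (15),
$$\frac md\,\mathbb E\sum_jr_j\le n\sigma\,m^{1-\alpha'-a_1^2+o(1)}=o(U).$$
With (16), this gives $m\,\mathbb E\Gamma\le mQ+o(U)$.

The expected number of parked repairs is at most $\mathbb E\Gamma$. For each bundle, their mean kit size is at most $m+d$, and $d=o(m)$. So (2) is at most
$$n(s-\mu)+(b+m+d)\,\mathbb E\Gamma+o(1)\le a_1U-mQ+(1+\beta)mQ+o(U).$$
The right side equals
$$\Big(a_1+(1-a_1)\frac{\beta\rho}{1-\rho}+o(1)\Big)U.$$
Let $a_1\to a$. ∎

### Proof of Corollary 5

The limit $a+(1-a)\kappa$ equals 1 exactly when $a=1$ or $\kappa=1$. These conditions are equivalent to $\alpha=0$ and to $\rho+f\ge1$, respectively.

If $\beta\rho\ge1$, the limits in Parts 3 and 4 both equal 1. If $\beta\rho<1$, then $\kappa\ge\beta\rho$ and $a>0$ give $a+(1-a)\kappa>\beta\rho$. If $\rho=0$, the two limits are 0 and $a>0$. ∎
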